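# Local Information Privacy with a Curator-Supplied Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local information privacy (LIP) calibrates noise to a prior, and the party that knows this prior is often the untrusted curator. Bounded-prior LIP (BP-LIP) avoids consulting him by using one mechanism for every prior within known bounds. We ask whether the user can consult him after all. She offers a menu of mechanisms, designed so that a curator who minimizes a known risk always selects one that is ε-LIP for his actual prior.**

The contributions are three-fold. First, suppose the risk is error probability and all lower bounds on the prior are at least $e^{-\epsilon}$. We construct a menu with error $e^{-\epsilon}H$, for an explicit water-filling functional $H$, and prove that no such menu improves on it by more than a fraction $(1+\epsilon)e^{-\epsilon}$. This error is at most $1+\epsilon/2$ times the known-prior optimum, whereas BP-LIP can lose a factor proportional to the alphabet size. Second, for fixed positive bounds, the same functional governs the mean square error as $\epsilon\to\infty$. Third, for binary data and mean square error, we find the exactly optimal menu when the prior lies in an interval inside $[\frac{1}{1+e^\epsilon},\frac{e^\epsilon}{1+e^\epsilon}]$. With no bounds on the binary prior, no menu beats local differential privacy.

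## I. Introduction

Local differential privacy (LDP) [4] protects a user's value whatever its distribution. LIP [2], [3] only limits how far the output can move a given prior, and so permits less noise. Since the prior is seldom known exactly, Jiang, Li and Tandon [1] introduced BP-LIP, which requires LIP for all priors within coordinatewise bounds. They showed that dropping the bounds gives back LDP. Related work designs mechanisms for a neighborhood of an empirical distribution [5], [6], or for all distributions bounded away from zero [7]. In each case one mechanism serves every prior in a set.

The uncertainty, however, is often one-sided. The priors in the experiments of [1] are predictions of a model trained on census records, and a curator is more likely than a user to hold such a model. The user could ask him for the prior. The difficulty is that he can gain by lying.

**Example 1.** *Let $X$ be binary with $Pr(X=1)=0.2$, and let $e^\epsilon=20$. Given a reported prior $P'$, the user keeps $X$ with probability $1-e^{-\epsilon}$ and otherwise draws a value from $P'$. A truthful curator guesses $X$ wrongly with probability $0.016$. If he reports $0.05$ instead, his error drops to $0.0115$. The output $1$ then reduces his belief in $X=0$ by a factor of $77$, where LIP allows only $20$.*

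*This mechanism alters the value $x$ with probability $e^{-\epsilon}(1-P'_x)$. Suppose it did so with the larger probability $e^{-\epsilon}\ln(1/P'_x)$. The error of guessing $X=Y$ would become a multiple of the cross-entropy, which is minimized by the truth.*

Noise can therefore serve both as protection and as a penalty for lying. We determine how much extra noise this takes. The logarithmic penalty of Example 1 wastes a factor of about $\ln k$ on a uniform prior over $k$ symbols, and the optimal penalty wastes nothing there.

Our tools come from proper scoring rules [8], [9] and from the envelope and monotonicity arguments of screening theory [10], [11]. Menus of experiments for a privately informed receiver appear in the sale of information [12] and in persuasion [13]. Work on incentives in privacy, such as [14], pays data holders for their participation. Here there are no payments, and the party being screened is the adversary. To our knowledge, this problem has not been studied for LIP.

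The main contributions are as follows.

(1) We define self-enforcing menus, which extend BP-LIP, and prove a lower bound on their error for every alphabet, budget and set of positive bounds (Theorem 1).

(2) For error probability and lower bounds of at least $e^{-\epsilon}$, we construct a menu that nearly attains this bound at all priors simultaneously (Theorem 2). If all symbols share one interval, its error does not depend on the width of that interval. We also show that the threshold $e^{-\epsilon}$ cannot be lowered (Proposition 2).

(3) For mean square error we obtain the limit as $\epsilon\to\infty$ (Theorem 3), and exact results in the binary model of [1] (Theorems 4 and 5).

## II. Privacy Definitions

Let $X$ take values in $\mathbb D=\{1,\dots,k\}$, where $k\ge2$. Fix $\epsilon>0$ and write $\gamma=e^{-\epsilon}$. All priors have full support, and $\|\cdot\|$ is the Euclidean norm. A mechanism is a channel $Q(y|x)$ with finitely many outputs. We discard outputs that never occur, and put $PQ(y)=\sum_xP_xQ(y|x)$.

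**Definition 1.** *(LIP and BP-LIP [1], [2]) A mechanism $Q$ is ε-LIP at $P$ if, for all $x$ and $y$,*
$$\gamma\le \frac{Q(y|x)}{PQ(y)}\le\frac1\gamma. \tag{1}$$
*A box is a nonempty set of priors $R=\{P: a_x\le P_x\le b_x\}$ with $0<a_x\le b_x\le1$. A mechanism is ε-BP-LIP on $R$ if it is ε-LIP at every $P\in R$.*

A mechanism is ε-LDP if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$. Such a mechanism is ε-LIP at every prior. Conversely, (1) at any one prior implies $2\epsilon$-LDP. Both notions are preserved by post-processing.

**Self-Enforcing Menus:** A menu $\mathcal M$ is a set of mechanisms. Given a loss function, let $\mathcal E(P,Q)$ be the Bayes risk of a curator with prior $P$ who observes the output of $Q$. A *best response* at $P$ is an element of $\mathcal M$ that minimizes $\mathcal E(P,\cdot)$.

**Definition 2.** *(Self-enforcing menu) A menu is ε-self-enforcing on a set $R$ of priors if every $P\in R$ has a best response, and every best response at $P$ is ε-LIP at $P$.*

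The self-enforcing menus with one element are exactly the BP-LIP mechanisms. Larger menus can help only if something is known about the curator's objective.

**Proposition 1.** *If a menu is ε-self-enforcing on $R$ for every loss function, then each of its best responses is ε-LIP at every prior in $R$.*

*Proof.* Let $Q$ be a best response for the prior $P$ and the loss $c(x,\cdot)$, and let $P'\in R$. The prior $P'$ with the loss $c(x,\cdot)P_x/P'_x$ assigns the same risk to every mechanism. So $Q$ is a best response there too. □

## III. Privacy-Preserving Data Collection Model

### A. System and Threat Model

The user holds $X$ and knows only $R$. The curator knows the prior $P\in R$. He selects one mechanism from the user's menu, and she returns its output $Y$. He may then decode $Y$ in any way he likes.

As in [1], the curator is the adversary, and his aim is to estimate $X$ accurately. The ε-LIP guarantee relies on his minimizing the stated risk. Every mechanism in the menus we construct is ε-LIP at some prior, so a curator with other motives still faces $2\epsilon$-LDP.

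### B. Problem Formulation

**Utility:** Let $\pi_Y$ be the posterior of $X$, and let $e_x$ be the $x$-th unit vector. We consider two risks:
$$\mathrm{Err}(P,Q)=\min_dPr(d(Y)\ne X),\qquad \mathrm{MSE}(P,Q)=\tfrac12E\|e_X-\pi_Y\|^2 .$$
For binary data, the second is the usual mean square error of $X\in\{0,1\}$.

A mechanism together with a decoder has a *loss vector* $L\in[0,1]^k$, where $L_x$ is the expected loss given $X=x$. Each risk is the minimum of $P\cdot L$ over decoders. Hence the value of a menu,
$$V_{\mathcal M}(P)=\min_{Q\in\mathcal M}\mathcal E(P,Q),$$
is concave in $P$.

**Privacy:** We require $\mathcal M$ to be ε-self-enforcing on $R$. Let $V^*(P)$ be the infimum of $V_{\mathcal M}(P)$ over all such menus.

Our benchmark is a user who knows $P$. Put $D(P)=1-\|P\|^2$. The following standard fact concerns the mechanism of Example 1, which comes from [2], [3].

**Lemma 1.** *If $P_x\ge\gamma$ for all $x$, the least error probability of a mechanism that is ε-LIP at $P$ is $\gamma D(P)$.*

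*Proof.* Keeping $X$ with probability $1-\gamma$, and otherwise drawing from $P$, satisfies (1) and has error at most $\gamma D(P)$. Conversely, (1) gives $\pi_Y=\gamma P+(1-\gamma)\pi'$ for a random distribution $\pi'$ with mean $P$. Since $\gamma\le1/2$,
$$\pi_Y(x)\le 1-\gamma+\gamma P_x\pi'_x\le1-\gamma+\gamma P\cdot\pi'.$$
Maximize over $x$ and take expectations. □

### C. Main Results

Let $R$ be a box. For $P\in R$ and $0<\tau\le1$, let $P^\tau$ be the flattest prior in $R$ that occurs in $P$ with weight $\tau$:
$$P^\tau=\arg\min\{\|q\|^2: q\in R,\ \tau q\le P\}.$$
The functional that governs the problem is
$$H_R(P)=\tfrac12D(P)+\tfrac12\int_0^1D(P^\tau)\,d\tau. \tag{2}$$
It is the expected value of a scoring rule. Let $t_\tau$ be the smallest $t\in[0,1]$ with $\sum_x\min\{\max(t,a_x),\,b_x,\,P_x/\tau\}=1$, and define
$$\ell_x(P)=1-P_x+\int_{P_x/b_x}^1\Big(t_\tau-\frac{P_x}{\tau}\Big)_+\frac{d\tau}{\tau}. \tag{3}$$

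**Lemma 2.** *Let $R$ be a box and $P,P'\in R$.*

*(a) The path $m(\tau)=\tau P^\tau$ is coordinatewise nondecreasing and ends at $P$. Its derivative $\dot m$ is a probability vector almost everywhere, and*
$$H_R(P)=\int_0^1(1-P^\tau\cdot\dot m(\tau))\,d\tau. \tag{4}$$

*(b) For all $x$, $\ 1-P_x\le\ell_x(P)\le\ln(1/P_x)$.*

*(c) We have $P\cdot\ell(P)=H_R(P)$ and $P'\cdot\ell(P)\ge H_R(P')+\frac12\|P-P'\|^2$.*

The proof is in Appendix A. We first show that incentive constraints accumulate along the path $m$.

**Theorem 1.** *For either risk, every $\epsilon>0$, every box $R$ and every $P\in R$,*
$$V^*(P)\ge\frac{\gamma}{1+\gamma}\,H_R(P)^{1+\gamma}.$$

*Proof.* Fix a self-enforcing menu with value $V$. For $q\in R$, let $L(q)$ be the loss vector of a best response at $q$ with its Bayes decoder $d$. We claim that
$$L_x(q)\ge\gamma\,(1-q_x-V(q)). \tag{5}$$
By (1), conditioning on $X=x$ leaves at least a fraction $\gamma$ of the expectation of any nonnegative function of $Y$. For error probability, (5) then follows from
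$$Pr(d(Y)\ne x)\ge Pr(X\ne x)-V(q).$$
For mean square error, it follows from
$$\tfrac12E\|e_x-\pi_Y\|^2=1-q_x-\tfrac12\big(1-E\|\pi_Y\|^2\big)=1-q_x-V(q).$$

Put $F(\tau)=\tau V(P^\tau)=m(\tau)\cdot L(P^\tau)$. A curator with prior $P^\sigma$ may copy the mechanism and decoder used at $P^\tau$, and vice versa. Thus, for $\sigma<\tau$,
$$(m(\tau)-m(\sigma))\cdot L(P^\tau)\le F(\tau)-F(\sigma)\le(m(\tau)-m(\sigma))\cdot L(P^\sigma).$$
By Lemma 2(a), $F$ is Lipschitz. The increment of $m$ is nonnegative, so we may insert (5) on the left. With $h(\tau)=1-P^\tau\cdot\dot m(\tau)$, this gives
$$F'(\tau)\ge\gamma h(\tau)-\gamma F(\tau)/\tau\quad\text{a.e.}$$
Hence $(\tau^\gamma F)'\ge\gamma\tau^\gamma h$, and so $V(P)\ge\gamma\int_0^1\tau^\gamma h\,d\tau$. Finally, $0\le h\le1$ and $\int_0^1 h=H_R(P)$. The last integral is therefore at least $\int_0^{H_R(P)}\tau^\gamma d\tau$. □

We next realize the scoring rule (3) as the error of a private mechanism.

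**Theorem 2.** *Let the risk be error probability, and let $R$ be a box with $a_x\ge\gamma$ for all $x$. There is an ε-self-enforcing menu $\{Q_P:P\in R\}$ in which $Q_P$ is the unique best response at $P$ and has error $\gamma H_R(P)$. Consequently,*
$$\big(1-(1+\epsilon)\gamma\big)\,\gamma H_R(P)\le V^*(P)\le\gamma H_R(P). \tag{6}$$

*Proof.* *Construction.* Fix $P$ and put $L=\gamma\ell(P)$. By Lemma 2(b),
$$\gamma(1-P_x)\le L_x\le\gamma\epsilon\le1/e.$$
For $0<Z\le1$, the equation
$$Zw_x=P_x\Big(1-\frac{L_x}{1-w_x}\Big)$$
has a unique root $w_x\in(0,1-L_x)$, which is continuous in $Z$. At $Z=1$ we have $w_x<P_x$. As $Z\to0$, the sum of the roots tends to $\sum_x(1-L_x)>1$. So we can choose $Z$ with $\sum_xw_x=1$.

Put $\theta_x=L_x/(1-w_x)\in(0,1)$, so that $Z=\sum_xP_x(1-\theta_x)$. Define
$$Q_P(y|x)=(1-\theta_x)\mathbf 1\{y=x\}+\theta_xw_y. \tag{7}$$
Then $PQ_P(y)=Zw_y+(1-Z)w_y=w_y$, and $Pr(Y\ne x|X=x)=L_x$.

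*Privacy.* Take $x$ with the smallest $\theta_x$. Then $1-\theta_x\ge Z$, so $w_x\ge P_x$, and hence $\theta_x\ge L_x/(1-P_x)\ge\gamma$. Thus every $\theta_x$ is at least $\gamma$, and $Z\le1-\gamma$.

For $y\ne x$, the ratio in (1) equals $\theta_x\in[\gamma,1)$. For $y=x$, it equals
$$\theta_x+Z/P_x\le1+(1-\gamma)/\gamma=1/\gamma,$$
and it is at least $\theta_x$. So $Q_P$ is ε-LIP at $P$.

*Incentives.* Suppose a curator with prior $P$ selects $Q_{P'}$ and a decoder $d:\mathbb D\to\mathbb D$. There are three cases.

- If $d$ is the identity, his error is $\gamma P\cdot\ell(P')$. By Lemma 2(c), this is uniquely minimized at $P'=P$, with value $\gamma H_R(P)<\gamma$.
- If $d$ is not onto, he never guesses some symbol, so his error is at least $\gamma$.
- If $d$ is any other permutation, it moves at least two symbols. Each of them is transmitted intact with probability at least $1-1/e$ and is then decoded wrongly. His error is at least $2\gamma(1-1/e)>\gamma$.

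So $Q_P$ is the unique best response.

For the left side of (6), note that $H_R(P)\ge D(P)\ge1-\max_xP_x\ge\gamma$. Theorem 1 applies with $H_R(P)^\gamma/(1+\gamma)\ge(1-\epsilon\gamma)(1-\gamma)$. □

By Lemma 1, the cost of obtaining the prior from the adversary is essentially the ratio $H_R/D$. This ratio is small.

**Corollary 1.** *For every box $R$ and $P\in R$,*
$$1\le\frac{H_R(P)}{D(P)}\le1+\frac12\ln\frac1{D(P)}. \tag{8}$$
*The ratio equals $1$ at the flattest prior in $R$, and it is at most $1+\epsilon/2$ if all $a_x\ge\gamma$. If all symbols share one interval $[a,b]$, then*
$$H_R(P)=1+\int_0^1\ln\Big(\sum_x\min(P_x,t)\Big)\,dt, \tag{9}$$
*which does not depend on $a$ or $b$.*

*Proof.* By definition $D(P^\tau)\ge D(P)$, with equality when $P$ is flattest. The function $D$ is concave and nonnegative, and $P$ is a mixture containing $P^\tau$ with weight $\tau$. Hence $D(P^\tau)\le\min\{1,D(P)/\tau\}$. Integrating gives (8). If all $a_x\ge\gamma$, then $D(P)\ge\gamma$.

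For (9), let $S(t)=\sum_x\min(P_x,t)$ for $0<t\le\max_xP_x$. Among all distributions $q$ with $S(t)q\le P$, the flattest is $q_x=\min(P_x,t)/S(t)$. Its entries lie between $\min_xP_x$ and $\max_xP_x$, so it belongs to $R$ and equals $P^{S(t)}$. Now (4) reads $H_R(P)=1-\int t\,d\ln S(t)$, and we integrate by parts. □

The next result compares menus with BP-LIP and shows that the hypothesis $a_x\ge\gamma$ marks a real threshold.

**Proposition 2.** *Let the risk be error probability. Let $k\le e^\epsilon$, let $R=\{P:P_x\ge a\ \text{for all }x\}$ with $0<a\le1/k$, and let $U$ be the uniform prior.*

*(a) If $a\ge\gamma$, then $V^*(U)=\gamma(1-1/k)$, the known-prior optimum.*

*(b) Every ε-BP-LIP mechanism has error at least $\beta/(1+\beta)$ at $U$, where $\beta=\gamma(k-1)(1-(k-1)a)$. For $a\le1/(2k)$, this is at least $k/4$ times $\gamma(1-1/k)$.*

*(c) If $a\le(1-\eta)\gamma$ with $0<\eta\le1/2$, then $V^*(U)\ge\eta\gamma(k-1)/2$.*

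*Proof.* Part (a) follows from Lemma 1, Theorem 2 and Corollary 1.

For (b), let $K$ be the mechanism followed by its Bayes decoder at $U$, and let $r$ be its error. Some prior in $R$ gives $y$ the mass $b=1-(k-1)a$. So (1) yields $K(y|x)\ge\gamma bK(y|y)$ for all $x$. Summing over $x\ne y$ and averaging over $y$ gives $r\ge\beta(1-r)$. The last claim uses $\beta\le1$ and $b\ge1/2$.

For (c), put $s=(1-\eta)\gamma$. Let $P^{(i)}\in R$ give mass $s$ to every symbol except $i$. Let $\hat X$ be the decoded output of a best response at $P^{(i)}$. For $y\neq i$, put $\alpha=Pr(\hat X=y|X=y)$. By (1), $Pr(\hat X=y)\ge\gamma\alpha$, and so
$$Pr(X=y,\hat X\ne y)+Pr(X\ne y,\hat X=y)\ge s(1-\alpha)+(\gamma-s)\alpha\ge\eta\gamma .$$
Summing over $y\ne i$ gives $2V_{\mathcal M}(P^{(i)})\ge(k-1)\eta\gamma$. The value is concave, and $U$ is the average of the priors $P^{(i)}$. □

We now turn to mean square error.

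**Theorem 3.** *Let the risk be mean square error, and fix a box $R$. As $\epsilon\to\infty$, $\ e^\epsilon V^*(P)\to H_R(P)$ uniformly on $R$. Finite menus attain this limit at all $P\in R$ simultaneously.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, put $a=\min_xa_x$ and $\Lambda=\ln(1/a)$, and fix $\eta,\delta>0$. Let $\gamma'=e^\eta\gamma$, which is at most $a$ for large $\epsilon$. Offer the mechanisms (7), built for the budget $\epsilon-\eta$, at the points of a finite $\delta$-net of $R$ in the $\ell_1$ norm.

Consider $Q_{P'}$ under the prior $P$. Put $r=\gamma'P\cdot\ell(P')\le\gamma'\Lambda$ and $\rho_y=1-\pi_y(y)$, so that $E\rho_Y=r$. Every output has probability at least $a/2$, so $\rho_y\le2r/a$. Also
$$\rho_y-\rho_y^2\le\tfrac12(1-\|\pi_y\|^2)\le\rho_y.$$
Taking expectations,
$$r-2r^2/a\le\mathrm{MSE}(P,Q_{P'})\le r. \tag{10}$$

A net point $P''$ within $\delta$ of $P$ satisfies
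$$P\cdot\ell(P'')\le P''\cdot\ell(P'')+\Lambda\delta\le P''\cdot\ell(P)+\Lambda\delta\le H_R(P)+2\Lambda\delta .$$
So the value of the menu is at most $\gamma'(H_R(P)+2\Lambda\delta)$. By (10) and Lemma 2(c), every best response $Q_{P'}$ at $P$ obeys
$$\tfrac12\|P-P'\|^2\le2\Lambda\delta+2\gamma'\Lambda^2/a .$$
For $\delta$ small in terms of $\eta$ and $a$, and $\epsilon$ large, this forces $e^{-\eta}\le P_x/P'_x\le e^\eta$ for all $x$. Since $Q_{P'}$ is $(\epsilon-\eta)$-LIP at $P'$, it is then ε-LIP at $P$. Let $\epsilon\to\infty$, then $\delta\to0$, then $\eta\to0$. □

### D. The Binary Model

Let $X\in\{0,1\}$ and $p=Pr(X=1)$, and let the risk be mean square error. Here we obtain exact answers at finite $\epsilon$. Both proofs are in Appendix B, and they allow mechanisms with any finite number of outputs.

**Theorem 4.** *Let $R$ be given by $p\in[a,b]$, where $\frac1{1+e^\epsilon}\le a\le b\le\frac{e^\epsilon}{1+e^\epsilon}$. Let $p_0$ be the point of $[a,b]$ nearest to $1/2$. Then*
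$$V^*(p)=p(1-p)-\frac{p^2(1-p)^2}{W^*(p)},$$
*where, for $p\le p_0$,*
$$W^*(p)=p^{1-\gamma}\left[\frac{p_0^\gamma(1-p_0)}{(1-\gamma)^2}+\frac{p_0^{1+\gamma}-p^{1+\gamma}}{1-\gamma^2}\right]. \tag{11}$$
*For $p\ge p_0$, replace $p$ and $p_0$ in (11) by $1-p$ and $1-p_0$. One menu of binary-output mechanisms attains $V^*$ at every $p\in[a,b]$.*

Without bounds, the equivalence of worst-case LIP and LDP in [1] persists in terms of utility, even if the curator is consulted.

**Theorem 5.** *Let $R$ consist of all $p\in(0,1)$. For every $\epsilon>0$ and every $p$, $V^*(p)$ equals the mean square error of ε-LDP randomized response.*

## IV. Numerical Results

The figures below are evaluations of closed-form expressions.

Table I treats binary data with $e^\epsilon=20$ and $[a,b]=[0.05,0.95]$. The BP-LIP column uses the mechanism of [1, Theorem 4], and the menu column uses Theorem 4 above. With bounds this wide, BP-LIP is close to LDP, while the menu recovers most of the benefit of knowing the prior.

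**Table I. Mean square error for binary data.**

| $p$ | LDP | BP-LIP | Optimal menu | Known-prior LIP |
|---|---|---|---|---|
| 0.50 | 0.0454 | 0.0434 | 0.0244 | 0.0244 |
| 0.20 | 0.0412 | 0.0395 | 0.0184 | 0.0156 |
| 0.05 | 0.0256 | 0.0249 | 0.0077 | 0.0046 |

For a larger alphabet, take $k=100$, $e^\epsilon=1000$ and the lower bound $a=0.001$. At the uniform prior, every BP-LIP mechanism errs with probability above $0.081$, while the menu of Theorem 2 errs with probability $0.00099$. If $a$ is halved, every self-enforcing menu errs with probability above $0.024$.

## V. Conclusion

A user can obtain the prior from her adversary, provided that he minimizes a known risk and the prior is suitably bounded below. For error probability and lower bounds of at least $e^{-\epsilon}$, the optimal error is $e^{-\epsilon}H_R(P)$ up to the factor in (6). This is at most $1+\epsilon/2$ times the known-prior optimum, whatever the alphabet size and the width of the bounds.

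Two questions remain open. One is the exact value at finite $\epsilon$ for $k\ge3$. The other is the optimal menu for boxes that allow masses below $e^{-\epsilon}$, which is always the case when $k>e^\epsilon$.

## References

[1] B. Jiang, M. Li, and R. Tandon, "Local information privacy with bounded prior," in *IEEE ICC*, 2019.

[2] B. Jiang, M. Li, and R. Tandon, "Context-aware data aggregation with localized information privacy," in *IEEE CNS*, 2018.

[3] B. Jiang, M. Li, and R. Tandon, "Local information privacy and its application to privacy-preserving data aggregation," arXiv:2001.02385.

[4] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[5] M. Diaz, H. Wang, F. P. Calmon, and L. Sankar, "On the robustness of information-theoretic privacy measures and mechanisms," arXiv:1811.06057.

[6] L. Grosse, S. Saeidian, M. Skoglund, and T. J. Oechtering, "Privacy mechanism design based on empirical distributions," arXiv:2509.22428.

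[7] L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund, "Contraction and statistical inference under privacy for uniformly bounded distributions," arXiv:2609.28297.

[8] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, 1971.

[9] T. Gneiting and A. E. Raftery, "Strictly proper scoring rules, prediction, and estimation," *J. Amer. Statist. Assoc.*, 2007.

[10] M. Mussa and S. Rosen, "Monopoly and product quality," *J. Econ. Theory*, 1978.

[11] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, 1987.

[12] D. Bergemann, A. Bonatti, and A. Smolin, "The design and price of information," *Amer. Econ. Rev.*, 2018.

[13] A. Kolotilin, T. Mylovanov, A. Zapechelnyuk, and M. Li, "Persuasion of a privately informed receiver," *Econometrica*, 2017.

[14] A. Ghosh and A. Roth, "Selling privacy at auction," in *ACM EC*, 2011.

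## Appendix A: Proof of Lemma 2

The sum defining $t_\tau$ is continuous and nondecreasing in $t$. It is at most $1$ at $t=0$ and at least $1$ at $t=1$, so $t_\tau$ exists. Put
$$q_x=\min\{\max(t_\tau,a_x),\,b_x,\,P_x/\tau\},\qquad \nu_x(\tau)=(t_\tau-P_x/\tau)_+\,\mathbf 1\{P_x\le\tau b_x\}.$$
If $\nu_x>0$, then $q_x=P_x/\tau=t_\tau-\nu_x\in[a_x,b_x]$. If $\nu_x=0$, then $q_x$ is the point of $[a_x,b_x]$ nearest to $t_\tau$. In both cases, $q_x$ minimizes $\frac12r^2-(t_\tau-\nu_x)r$ over $r\in[a_x,b_x]$, and $\nu_xq_x=\nu_xP_x/\tau$.

Summing over $x$, every $r\in R$ satisfies
$$\tfrac12\|r\|^2+\nu(\tau)\cdot r\ge\tfrac12\|q\|^2+\nu(\tau)\cdot P/\tau .$$
In particular $q=P^\tau$. Write $f_P(\tau)=\frac12\|P^\tau\|^2$, so that $H_R(P)=1-\frac12\|P\|^2-\int_0^1f_P$. Taking $r=(P')^\sigma\le P'/\sigma$ gives
$$f_{P'}(\sigma)\ge f_P(\tau)+\nu(\tau)\cdot(P/\tau-P'/\sigma). \tag{12}$$

*(a)* The sum defining $t_\tau$ is nonincreasing in $\tau$, so $t_\tau$ is nondecreasing. Hence
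$$m_x(\tau)=\min\{\max(\tau t_\tau,\tau a_x),\,\tau b_x,\,P_x\}$$
is nondecreasing. Since $\sum_xm_x(\tau)=\tau$, the path is Lipschitz, $\dot m$ is a probability vector almost everywhere, and $m(1)=P$. Integration by parts gives
$$\int_0^1P^\tau\cdot\dot m\,d\tau=\int_0^1\frac{d\|m\|^2}{2\tau}=\tfrac12\|P\|^2+\int_0^1f_P(\tau)\,d\tau,$$
which proves (4).

*(b)* Put $g_x=\int_0^1\nu_x(\tau)\,d\tau/\tau$, so that $\ell_x(P)=1-P_x+g_x$. Since $t_\tau\le1$,
$$0\le g_x\le\int_{P_x}^1\Big(1-\frac{P_x}\tau\Big)\frac{d\tau}\tau=\ln\frac1{P_x}-(1-P_x).$$

*(c)* By (a), $f_P$ is locally Lipschitz on $(0,1]$. For $P'=P$, inequality (12) is an equality at $\sigma=\tau$. Differentiating in $\sigma$ there gives $f_P'(\tau)=\nu(\tau)\cdot P/\tau^2$ almost everywhere. Therefore
$$g\cdot P=\int_0^1\tau f_P'(\tau)\,d\tau=\tfrac12\|P\|^2-\int_0^1f_P ,$$
and so $P\cdot\ell(P)=H_R(P)$.

Next, set $\sigma=\tau$ in (12) and integrate. This gives $g\cdot P'\ge\frac12\|P\|^2-\int_0^1f_{P'}$. Thus
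$$P'\cdot\ell(P)\ge1-P'\cdot P+\tfrac12\|P\|^2-\int_0^1f_{P'}=H_R(P')+\tfrac12\|P-P'\|^2 .\qquad\square$$

## Appendix B: Proofs of Theorems 4 and 5

For a mechanism $Q$ and $p\in(0,1)$, let $\xi=(Q(Y|1)-Q(Y|0))/PQ(Y)$ with $Y\sim PQ$. Put $J(p,Q)=E\xi^2$. Direct calculation gives $E\xi=0$ and
$$\mathrm{MSE}=p(1-p)-p^2(1-p)^2J,\qquad \partial_pJ=-E\xi^3,\qquad\partial_p^2J=2E\xi^4 .$$
Best responses therefore maximize $J$. The ratios in (1) are $1-p\xi$ and $1+(1-p)\xi$. We use twice the fact that a centered variable with values in $[-A,B]$ has variance at most $AB$.

For $u,z>0$, let $Q_{u,z}$ be the binary-output mechanism with
$$Q_{u,z}(1|0)=\frac u{1+u+z},\qquad Q_{u,z}(0|1)=\frac z{1+u+z}.$$
It satisfies $1/J(p,Q_{u,z})=(p+u)(1-p+z)$.

**Proof of Theorem 4.** *Converse.* Fix a self-enforcing menu and let $I(p)=\max_{Q\in\mathcal M}J(p,Q)$. We may assume the menu has an informative element, so that $I>0$. As a finite maximum of continuous convex functions on $[a,b]$, $I$ is convex and continuous, and hence absolutely continuous. At almost every $p$, its derivative equals $\partial_pJ$ at a best response.

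By (1), a best response has
$$-\frac{1-\gamma}{1-p}\le\xi\le B:=\frac{1-\gamma}p .$$
Thus $W=1/I$ satisfies $W(p_0)\ge p_0(1-p_0)/(1-\gamma)^2$. Expanding $E[(B-\xi)(\xi+J/B)^2]\ge0$ gives $E\xi^3\le BJ-J^2/B$. Hence, almost everywhere,
$$W'\le\frac{(1-\gamma)W}p-\frac p{1-\gamma},\qquad\text{that is,}\qquad(p^{\gamma-1}W)'\le-\frac{p^\gamma}{1-\gamma}.$$
Integrating from $p$ to $p_0$ gives $W(p)\ge W^*(p)$ for $p\le p_0$. Exchanging the two symbols handles $p\ge p_0$.

*Construction.* For a report $p\le p_0$, put
$$T(p)=\frac{(1-\gamma)W^*(p)}p,\qquad u(p)=\frac{\gamma p}{1-\gamma},\qquad z(p)=T(p)-(1-p).$$
Define $u$ and $z$ for $p\ge p_0$ by symmetry. The two definitions agree at $p_0$, and $(p+u)(1-p+z)=W^*(p)$. Offer the mechanisms $Q_{u(p),z(p)}$ for $p\in[a,b]$.

Consider the branch $p\le p_0$. By (11), $T$ is convex, $T'=-1-\gamma T/p$, and $T(p_0)=(1-p_0)/(1-\gamma)$. If the branch contains more than one point, then $p_0\le1/2$, and so $T'(p_0)\le-1/(1-\gamma)$. It follows that $T(p)\ge(1-p)/(1-\gamma)$ on the branch, that is, $z\ge\gamma(1-p)/(1-\gamma)$.

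The two ratios in (1) that lie below $1$ are $u/(p+u)=\gamma$ and $z/(1-p+z)\ge\gamma$. The other two satisfy
$$\frac{1+u}{p+u}=\gamma+\frac{1-\gamma}p,\qquad\frac{1+z}{1-p+z}\le\gamma+\frac{1-\gamma}{1-p}.$$
Both are at most $1/\gamma$, because $p$ and $1-p$ are at least $1/(1+e^\epsilon)$. So the mechanism for the report $p$ is ε-LIP at $p$.

On this branch $u'>0$, $z'=-\gamma T/p<0$, and $u'(1-p+z)+z'(p+u)=0$. By symmetry, the same signs and identity hold on the other branch. A curator with prior $q$ minimizes $\Phi(p)=(q+u(p))(1-q+z(p))$. The identity gives
$$\Phi'(p)=(p-q)\big(u'(p)-z'(p)\big).$$
So $p=q$ is his unique best response. □

**Proof of Theorem 5.** Put $c=(e^\epsilon-1)(1-\gamma)$. By (1), a best response at $p$ has both $(1-p)\xi$ and $-p\xi$ in $[\gamma-1,e^\epsilon-1]$. So it has $J\le c/\max(p,1-p)^2$. Since it maximizes $J$, the same bound holds for every $Q$ in the menu and every $p\in(0,1)$.

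Fix an informative $Q$ in the menu. The Cauchy–Schwarz inequality for $\xi$ and $\xi^2-J$ gives $(E\xi^3)^2\le J(E\xi^4-J^2)$. Hence
$$\partial_p^2\,\frac1J=\frac{2\big((E\xi^3)^2-JE\xi^4\big)}{J^3}\le-2 .$$
Thus $1/J(p,Q)-p(1-p)$ is concave on $(0,1)$. Its lower limits at both endpoints are at least $1/c$, so it is at least $1/c$ throughout.

Randomized response is $Q_{u,u}$ with $u=1/(e^\epsilon-1)$. It has $1/J=p(1-p)+1/c$, and it forms a self-enforcing menu by itself. □
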